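\documentclass[aps,prresearch,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\mathbb{E}_\mu}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Porter--Thomas universality at large constant depth\\
in random circuits of dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider noiseless Haar-random brick-wall circuits on a cube of $N$ qudits, in
dimension $d\ge2$, with any local dimension $q\ge2$, at any fixed depth above a constant
$t_0(d,q)$. We prove that the output distribution factorises as $P=w_0Q$. The factor $Q$
is an explicit classical distribution of range $O(\log N)$. For a typical circuit and
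strings drawn from $Q$, the factor $w_0$ converges to the Porter--Thomas law as
$N\to\infty$, with no finite-depth correction. The product form of the overlaps predicted
at logarithmic depth thus holds already at constant depth, where their moments diverge.
The main step is a Markov property which sets in once a small region is left unmeasured.
For $d=2$ it follows that a polynomial-time classical algorithm comes within total
variation distance $1/e+o(1)$ of the full output. The same algorithm samples all but
$O(\log(1/\epsilon))$ of the qudits to any fixed mean error $\epsilon$. The proofs use
only two replicas.
\end{abstract}

\maketitle

\section{Introduction}

The overlaps $w_a=q^N|\langle a|\Psi\rangle|^2$ of a Haar-random state with the
computational basis follow the Porter--Thomas (PT) law $e^{-w}$, which is the reference
distribution of random circuit sampling~\cite{Boixo}. Christopoulos, Chan and
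De~Luca~\cite{CCD} asked what replaces it at finite depth $t$. Using replica moments in the
window $t\propto\log N$, they predicted a product $w=w_0g$, with $w_0$ of PT type and $g$ a
correction. They attributed $g$ to domain walls between replica pairings in one dimension,
and to isolated defects in higher dimensions.

A small positive density of isolated defects does not destroy an ordered phase. For
$d\ge2$, the factor $w_0$ might therefore survive far below this window, at a depth
independent of $N$. The moments of $w$ cannot decide the question, since at constant depth
the second one already grows exponentially in $N$~\cite{DHB}. Here we prove that $w_0$
survives, and we identify $g$.

The qudits occupy $\{1,\dots,L\}^d$ with open boundaries, and $N=L^d$. The circuit $W$ has
$t$ layers of independent Haar-random two-site gates. The layers cycle through the $2d$
matchings formed by the even and the odd bonds of each direction. We set
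$|\Psi\rangle=W|0\cdots0\rangle$ and $P(a)=|\langle a|\Psi\rangle|^2$, and we also write
$P$ for marginal and conditional probabilities. These are almost surely positive. All
distances are in the sup norm.

Cut $\{1,\dots,L\}$ into $n$ intervals of length $2t$, letting the last one have length in
$[2t,4t)$. Products of these intervals are \emph{blocks}, indexed by $\{1,\dots,n\}^d$. A
\emph{row} is a set of consecutive blocks along the first direction. Order the blocks
lexicographically, with the first index running fastest, and order the sites block by
block. With $K=\lceil4\log N\rceil$ and $r=4tK$, define
\begin{equation}\label{eq:Q}
Q(a)=\prod_x P\bigl(a_x\,\big|\,a_y:\ y<x,\ |y-x|\le r\bigr).
\end{equation}
Each factor involves only the gates and outcomes within distance $O(\log N)$ of one site.

\begin{theorem}[Factorisation]\label{thm:PT}
Let $d\ge2$ and $q\ge2$. There is $t_0=t_0(d,q)$ such that, for every fixed $t\ge t_0$ and
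every bounded continuous $F$,
\begin{equation}\label{eq:main}
\sum_a Q(a)\,F\!\left(\frac{P(a)}{Q(a)}\right)\longrightarrow\int_0^\infty F(w)\,e^{-w}\,dw
\qquad(L\to\infty)
\end{equation}
in probability over the circuit.
\end{theorem}

Thus $w=w_0g$ with $g=q^NQ$, and $\log g$ is a sum of $N$ local terms. The strings in
Eq.~\eqref{eq:main} are drawn from $Q$, not uniformly. If they are drawn from $P$, the
ratio has the limiting density $we^{-w}$. The choice of $Q$ comes from the second result.

\begin{theorem}[Markov property]\label{thm:markov}
Let $d\ge2$, $q\ge2$, $t\ge t_0(d,q)$ and $L\ge2t$. Partition the sites into $V$, $X$,
$\{y\}$ and $R$. Suppose that $V$ contains $k\ge1$ blocks with distinct first indices, and
that every site of $X$ is at distance more than $4tk$ from $y$. Then
\begin{equation}\label{eq:markov}
\E\sum_{a_X,a_y,a_R}\bigl|P(a_X,a_y,a_R)-P(a_X,a_R)\,P(a_y|a_R)\bigr|\le e^{-k}.
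\end{equation}
\end{theorem}

The unmeasured set $V$ may lie arbitrarily far from $y$, and the bound is uniform in $N$.

\begin{corollary}
Fix $d\ge2$, $q\ge2$ and $t\ge t_0$, and let $L$ be large.
\begin{enumerate}
\item[(i)] $\frac12\|P-Q\|_1\to1/e$ in probability.
\item[(ii)] If the last $k$ blocks are discarded, where $1\le k\le K$, the marginals of $P$
and $Q$ have mean $\ell^1$ distance at most $N^{-3}+2(4t)^de^{-k}$.
\item[(iii)] Given the gates, $Q$ can be evaluated and sampled with
$\exp[O(\log^{d-1}N)]$ arithmetic operations. This is polynomial for $d=2$.
\end{enumerate}
\end{corollary}

Earlier results on PT statistics in random brick-wall circuits concern growing depth.
Convergence in total variation is known for chains at polynomial and at linear
depth~\cite{SenHJ,Hung}. Logarithmic depth gives all fixed moments on chains~\cite{Li} and
the second moment on lattices~\cite{Cho}. At constant depth, Napp \emph{et
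al.}~\cite{Napp} gave algorithms for very shallow two-dimensional circuits and predicted
that they fail above a critical depth. McGinley, Ho and Malz~\cite{MHM} proved long-range
measurement-induced entanglement for suitable constant depth and local dimension. Sampling
through local conditional probabilities is standard~\cite{Napp}. It was applied to noisy
circuits under a Markov hypothesis in Refs.~\cite{Lee,Zhang}, and Ref.~\cite{Nelson} gives
an unconditional sampler at constant noise rate.

The closest work is that of Liu, McGinley, Schuster and Gosset~\cite{LMSG}. They proposed,
with supporting evidence, that constant-depth two-dimensional circuits above the critical
depth are described by Scrooge ensembles. Such ensembles show PT fluctuations around a
background distribution, and these fluctuations vanish when a few sites are traced
out~\cite{Mark,MS}. Our theorems establish both features for the output distribution,
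including for qubits, without that hypothesis.

The proof compares two marginals of $P$ and cancels their common terms by an exchange, as
in disagreement percolation~\cite{BM}. What remains is a sum over contours, which we
estimate with a fractional moment in the spirit of Ref.~\cite{AM}. The idea of expanding
the measurements and bounding the result by contours, with no replica limit, is due to
Ref.~\cite{MHM}. We then show that purity bounds the second moment of $w_0$ by $2$, and
that this value forces the PT law. The last step is a fourth-moment theorem for the
amplitude, modelled on Refs.~\cite{NP,Meckes}.

Throughout, $C$ and $c$ are positive constants that depend only on $d$ and $q$, and $t$ is
large compared with them.

\section{Contours and the Markov property}\label{sec:markov}

\subsection{Marginals, caps and colours}

Appending Haar-random single-site gates $u_x$ does not change the law of $W$. For a
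uniform string $a$, the vectors $|h_x\rangle=u_x^\dagger|a_x\rangle$ are independent and
uniform. From now on $\E$ averages over these vectors and the gates. Define
\begin{equation}
w_S=\langle\Psi|\bigotimes_{x\in S}\bigl(q|h_x\rangle\langle h_x|-1\bigr)|\Psi\rangle,
\qquad
w^V=\sum_{S\cap V=\emptyset}w_S,
\qquad
g_X^V=\frac{w^V}{w^{V\cup X}} .
\end{equation}
Then $w^V=q^{N-|V|}P(a_{V^c})$ is the average of $w=w^\emptyset$ over $h_V$, and $g_X^V$ is
a conditional density for $h_X$. The Born average is $\Em[\,\cdot\,]=\E[w\,\cdot\,]$. The
left side of Eq.~\eqref{eq:markov} equals
\begin{equation}\label{eq:markov2}
\Em\bigl\|g_X^V-g_X^{V\cup y}\bigr\|_{L^1(h_X)} .
\end{equation}
Two blocks are \emph{neighbours} if their indices are at distance one. We write $\#$ for a
number of blocks. Distinct blocks that are not neighbours have disjoint backward light
cones. Hence $w_{S\cup S'}=w_Sw_{S'}$ if no block meeting $S$ equals or neighbours a block
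meeting $S'$.

The \emph{cap} of a region $\Lambda$ consists of the gates whose forward light cone lies in
$\Lambda$. Let $U$ be their product, and let $\omega$ collect these gates and $h_\Lambda$.
For a state $\sigma$ on $\Lambda$, put
\begin{equation}
f_\sigma(\omega)=q^{|\Lambda|}\langle h_\Lambda|U\sigma U^\dagger|h_\Lambda\rangle .
\end{equation}
The function $f_\sigma$ has the same expansion over subsets $S$ as $w$, and its terms are
orthogonal in $L^2(\omega)$. We denote this norm by $\|\cdot\|_2$. The notation
$f_\sigma[\cA]$ or $w^V[\cA]$ restricts the expansion to $S\in\cA$.

Suppose that $\cA$ constrains only $S\cap\Lambda$. Then
$w^V[\cA]=w^{V\cup\Lambda}f_\sigma[\cA,\,S\cap V=\emptyset]$, where $\sigma$ is the
conditional state of $\Lambda$ beneath its cap. Neither $\sigma$ nor $w^{V\cup\Lambda}$
depends on $\omega$, and $\E w^{V\cup\Lambda}=1$. Therefore
\begin{equation}\label{eq:local}
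\E\bigl\|w^V[\cA]\bigr\|_2\le\sup_\sigma\bigl\|f_\sigma[\cA]\bigr\|_2 .
\end{equation}
A second moment is thus needed only inside $\Lambda$.

Given $S$, a block is \emph{white} if it contains no site of $S$, \emph{black} if it
contains more than $t^{d-1/5}$ of them, and \emph{grey} otherwise. White and black stand
for the two pairings of two replicas, and grey for the defects. An \emph{interface} block
is a black block with a non-black neighbour. Appendix~\ref{app:replica} proves the
following estimate.

\begin{lemma}\label{lem:weight}
Let $\cA$ prescribe the colours on a union of blocks $\Lambda$. Let $n_{\rm e}$ count its
\emph{exposed} blocks, that is, the non-white ones with a neighbour outside $\Lambda$. Among
the blocks at distance more than two from all blocks outside $\Lambda$, let $n_{\rm g}$
count the grey ones and $n_{\rm i}$ the interface ones. Then, for every $\sigma$,
\begin{equation}
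\|f_\sigma[\cA]\|_2\le
\exp\bigl(C\,\#\Lambda+t^{d-3/4}n_{\rm e}-ct\,n_{\rm g}-t^{d-1/2}n_{\rm i}\bigr).
\end{equation}
\end{lemma}

\subsection{Contour sums}

Colour a pair $(S_1,S_2)$ by giving each block the darker of its two colours. A block is
\emph{good} if it and its neighbours are all white or all black, and \emph{bad} otherwise.
A \emph{contour} is a connected component of bad blocks.

Fix a block $u_0$, an integer $1\le\ell\le n$, and $k\ge1$ blocks with distinct first
indices, called \emph{anchors}. A contour $\Gamma$ is \emph{relevant} if it comes within
distance $\#\Gamma$ of $u_0$ or of an anchor. A family of contours is \emph{large} if it
contains at least $\ell$ blocks or at least $k$ interface blocks. Let $\cE$ be the set of
pairs whose relevant contours form a large family. Appendix~\ref{app:geometry} proves the
following fact, which uses $d\ge2$.

\begin{lemma}\label{lem:geometry}
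Suppose that no anchor is black and $(S_1,S_2)\notin\cE$. Then the connected component of
non-white blocks containing $u_0$ fits in a cube of side $\ell-1$ blocks. For $\ell=1$ this
means that $u_0$ is white.
\end{lemma}

The pairs in $\cE$ contribute little.

\begin{lemma}\label{lem:sum}
Let $\Sigma$ be the sum of $w_{S_1}w_{S_2}$ over the pairs in $\cE$ with
$S_1\cap V_1=S_2\cap V_2=\emptyset$, and let $X\subset V_2$. Then
\begin{equation}\label{eq:sum1}
\E\|\Sigma\|_{L^1(h_X)}^{1/2}\le
\varepsilon_{k,\ell}:=e^{k+1}\bigl(e^{-ct\ell}+e^{-ct^{d-1/2}k}\bigr).
\end{equation}
If $X$ is a row and the sum is further restricted by prescribing the colours of $S_1$ on
$X$, then
\begin{equation}\label{eq:sum2}
\E\|\Sigma\|_2^{1/2}\le\exp\bigl(2t^{d-3/4}\,\#X\bigr)\,\varepsilon_{k,\ell},
\end{equation}
where the norm is over the variables $\omega$ of $X$.
\end{lemma}

\begin{proof}
Being large is preserved when contours are added. By M\"obius inversion,
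$\ind_\cE=\sum_\cG m(\cG)$, where $\cG$ runs over the subfamilies of the relevant contours
and
\[
m(\cG)=\sum_{\cG'\subset\cG}(-1)^{|\cG\setminus\cG'|}\,\ind(\cG'\text{ is large}).
\]
The coefficient $m(\cG)$ vanishes unless $\cG$ is large. The union $Y$ of $\cG$ determines
$\cG$, and $|m(\cG)|\le2^{\#Y}$.

Fix $Y$, and let $\Lambda$ consist of the blocks within distance two of $Y$. For
Eq.~\eqref{eq:sum2}, add $X$ to $\Lambda$ and put $k_X=\#X$. For Eq.~\eqref{eq:sum1}, put
$k_X=0$. The colours on $\Lambda$ determine whether the components of $Y$ are contours,
and they determine $m(\cG)$. So $Y$ contributes at most $9^{\#\Lambda}$ terms of the form
$m(\cG)\,w^{V_1}[\cA_1]\,w^{V_2}[\cA_2]$, where $\cA_1$ and $\cA_2$ prescribe colours on
$\Lambda$. The last factor does not depend on $h_X$ or on the cap of $X$. By
Cauchy--Schwarz, Jensen's inequality and Eq.~\eqref{eq:local}, in either norm,
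\[
\E\bigl\|w^{V_1}[\cA_1]\,w^{V_2}[\cA_2]\bigr\|^{1/2}
\le\prod_{j=1,2}\sup_\sigma\|f_\sigma[\cA_j]\|_2^{1/2}.
\]

Let $n_{\rm g}$ and $n_{\rm i}$ count the grey and interface blocks of $Y$ in the joint
colouring. Each of them has the same type in at least one of the two copies. Every bad
block equals or neighbours a grey or interface block, which is bad too. Hence
$n_{\rm g}+n_{\rm i}\ge3^{-d}\#Y$.

Consider a block that is exposed in either copy and is not one of the $k_X$ added blocks.
It is at distance two from $Y$, so it neighbours a good block $v$ that neighbours $Y$. As
$v$ has a non-white neighbour, all its neighbours are black. Those in $Y$ are bad, so they
are interface blocks. Hence $n_{\rm e}\le5^dn_{\rm i}+k_X$ in each copy.

Finally, $\#\Lambda\le5^d\#Y+k_X$. We apply Lemma~\ref{lem:weight} and the subadditivity of
the square root. Since $\#Y\ge\ell$ or $n_{\rm i}\ge k$ in every term, the contribution of
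$Y$ is at most
\[
\exp\bigl(2t^{d-3/4}k_X-ct\,\#Y\bigr)\bigl(e^{-ct\ell}+e^{-ct^{d-1/2}k}\bigr).
\]
There are at most $(k+1)C^j$ possible relevant contours with $j$ blocks. Thus
$\sum_Ye^{-ct\#Y}\le\exp[(k+1)\sum_{j\ge1}(Ce^{-ct})^j]\le e^{k+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:markov}}

We may assume that $X$ is not empty. Write
$g_X^V-g_X^{V\cup y}=\Delta/(w^{V\cup X}w^{V\cup X\cup y})$, where
\begin{equation}\label{eq:Delta}
\Delta=w^Vw^{V\cup X\cup y}-w^{V\cup y}w^{V\cup X}
=\sum_{\substack{S_1\cap V=\emptyset\\ S_2\cap(V\cup X)=\emptyset}}
w_{S_1}w_{S_2}\bigl[\ind(y\notin S_2)-\ind(y\notin S_1)\bigr].
\end{equation}
For either norm of Lemma~\ref{lem:sum}, $\|g_X^V-g_X^{V\cup y}\|$ does not depend on
$h_{V\cup X}$. Its Born weight is therefore $w^{V\cup X}$. Since
$w^{V\cup X}\le q\,w^{V\cup X\cup y}$, this weight cancels the square root of the
denominator:
\begin{equation}\label{eq:root}
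\Em\bigl\|g_X^V-g_X^{V\cup y}\bigr\|^{1/2}\le\sqrt q\;\E\|\Delta\|^{1/2}.
\end{equation}

Let $u_0$ be the block of $y$, take the $k$ blocks in $V$ as anchors, and set $\ell=k$. The
anchors are white in every term of Eq.~\eqref{eq:Delta}. Every block meeting $X$ is at
distance at least $\ell$ from $u_0$. For a pair outside $\cE$, the non-white component of
$u_0$ therefore avoids $X$, by Lemma~\ref{lem:geometry}.

Exchange $S_1$ and $S_2$ on this component. The exchange is an involution that preserves
the joint colouring and the constraints on the sum. It preserves $w_{S_1}w_{S_2}$ by
factorisation, and it reverses the sign of the bracket. Hence the terms outside $\cE$
cancel, and $\Delta$ is a difference of two sums $\Sigma$. Two densities are at $L^1$
distance at most $2$, so the quantity \eqref{eq:markov2} is at most
$2\sqrt{2q}\,\varepsilon_{k,k}\le e^{-k}$. \qed

We record a second consequence. If $V$ contains a block and $y\notin V$, then
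\begin{equation}\label{eq:uniform}
\E\,|w^V-w^{V\cup y}|\le e^{-ct}.
\end{equation}
To see this, take $k=\ell=1$ and let $V_2=X$ be the whole lattice, so that $S_2$ is empty.
By Lemma~\ref{lem:geometry}, every term of $w^V$ with $y\in S_1$ lies in $\cE$. So
$w^V-w^{V\cup y}$ is a difference of two sums $\Sigma$, and Eq.~\eqref{eq:sum1} applies.

\section{The Porter--Thomas factor}\label{sec:PT}

\subsection{Reduction to a cross-ratio}

Let $V$ be the row of the last $K$ blocks and $V'$ the row of the first $K$ blocks. Define
\begin{equation}
Q^*(a)=P(a_{V^c})\,P\bigl(a_V\,\big|\,a_{(V\cup V')^c}\bigr),
\qquad
\xi=\frac{P}{Q^*}=\frac{w\,w^{V\cup V'}}{w^V\,w^{V'}} .
\end{equation}
Replacing the conditional probabilities one at a time gives
\[
\|Q^*-Q\|_1\le\sum_y\bigl\|Q^*(a_{\le y})-Q^*(a_{<y})\,Q(a_y|a_{<y})\bigr\|_1 .
\]
Each term has mean at most $e^{-K}$ by Theorem~\ref{thm:markov}. For $y\notin V$, the
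unmeasured set consists of the later sites. For $y\in V$, we first sum over $a_{V'}$, which
turns $Q^*$ into $P$, and we add $V'$ to the unmeasured set. Thus
\begin{equation}\label{eq:QQ}
\E\|Q^*-Q\|_1\le N^{-3}.
\end{equation}

Let $\xi$ and $\xi'$ be the cross-ratios of two strings $a$ and $a'$ drawn independently
from the same $P$. We extend $\mu$ to include $a'$. We will show that $(\xi,\xi')$
converges in law to two independent variables with density $we^{-w}$.

\subsection{Windows}

A \emph{window} is a set $X$ with a fixed number of sites and diameter $O(\log N)$. Choose
$J\to\infty$ translates of it by multiples of $2t$, all inside $[L/3,2L/3]^d$ and at mutual
distance more than $2r+2t$. We place $X$ at one of them, chosen uniformly and independently
of everything else.

Let $\phi$ be the pure state of $X$ beneath its cap, given all outcomes outside $X$. Let
$\rho$ be the corresponding state when the outcomes in $V$ are ignored. Thus
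$f_\phi=g_X^\emptyset$ and $f_\rho=g_X^V$. Put
\[
\Theta=\frac{w^X\,w^{X\cup V\cup V'}}{w^{X\cup V}\,w^{X\cup V'}},
\qquad\text{so that}\qquad \Em\Theta^{-1}=\Em\xi^{-1}=1 .
\]
The following statements hold under $\mu$.

\emph{(W1) Given $(\Theta,\phi,\rho)$, the variables $\omega$ have density $f_\phi$. Given
only $\rho$, they have density $f_\rho$.} This follows from the definition of $\mu$.

\emph{(W2) The ratio of $\xi$ to $\Theta f_\phi(\omega)/f_\rho(\omega)$ tends to one in
probability.} The ratio equals $g_X^{V\cup V'}/g_X^{V'}$. Its mean distance from one is
$\Em\|g_X^{V'}-g_X^{V\cup V'}\|_{L^1(h_X)}$. Adding the sites of $V$ one at a time,
Theorem~\ref{thm:markov} bounds this by $N^{-3}$.

\emph{(W3) The pair $(\xi,\xi')$ is asymptotically independent of the local data.} By local
data we mean $\rho$, the cap gates, and the measurement vectors of both strings on $X$. Let
$\rho^{\rm loc}$ be defined like $\rho$, but conditioning only on the outcomes within
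distance $r$ of $X$. Removing the other sites one at a time gives
$\Em\|f_\rho-f_{\rho^{\rm loc}}\|_{L^1(h_X)}\le N^{-3}$. Product projectors span all
operators on $X$, whose dimension is fixed, so $\rho-\rho^{\rm loc}\to0$ in probability.
With $\rho^{\rm loc}$ in place of $\rho$, the local data of the $J$ translates are
independent and identically distributed, because their light cones are disjoint. The
average over translates of any bounded function of them has variance $O(1/J)$. Its
covariance with a bounded function of $(\xi,\xi')$ therefore tends to zero.

\subsection{The second moment is at most two}

Take $X$ to be a row of $k$ blocks. Let $\Pi$ restrict an expansion to the sets $S$ for
which at least $k/4$ blocks of $X$ are not black. Appendix~\ref{app:replica} proves the
following consequence of purity.

\begin{lemma}\label{lem:half}
For every pure state $\phi$ on $X$, $\|f_\phi\|_2^2\le2\|\Pi f_\phi\|_2^2+e^{-k}$.
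\end{lemma}

We claim that
\begin{equation}\label{eq:row}
\limsup_{L\to\infty}\Em|1-\Theta^{-1}|\le2(4t)^de^{-k},
\qquad
\limsup_{L\to\infty}\Em\|\Pi(f_\phi-f_\rho)\|_2^{1/2}\le e^{-k}.
\end{equation}
For both bounds we add the sites $y$ of $V$ to the unmeasured set one at a time, block by
block. Let $j$ be the number of complete blocks added before $y$.

The first mean equals $\Em\|g_{V'}^X-g_{V'}^{X\cup V}\|_{L^1(h_{V'})}$. By
Theorem~\ref{thm:markov}, the site $y$ contributes at most $e^{-k-j}$. Summing over $y$
gives the first bound.

For the second, apply $\Pi$ to Eq.~\eqref{eq:Delta} and split the result according to the
at most $3^k$ colourings of $S_1$ on $X$. As anchors take the $j$ blocks together with
$\lceil k/4\rceil$ non-black blocks of $X$, and set $\ell=\lfloor n/4\rfloor$. The exchange
in Sec.~\ref{sec:markov} does not touch $X$, so the terms outside $\cE$ still cancel.
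Equation~\eqref{eq:root} also holds with $\Pi$ inserted on both sides. By
Eq.~\eqref{eq:sum2}, the site $y$ contributes at most
\[
2\sqrt q\;3^k\exp\bigl(2t^{d-3/4}k\bigr)\,\varepsilon_{j+\lceil k/4\rceil,\,\ell}.
\]
Sum over $y$. The terms containing $e^{-ct\ell}$ vanish as $L\to\infty$, since $j\le K$.
The others add up to at most $e^{-k}$, because $t^{d-1/2}\gg t^{d-3/4}$. This proves
Eq.~\eqref{eq:row}.

For any window, $f_\phi$ and $f_\rho$ are at most $q^{|X|}$. By (W1), each is smaller than
$\delta$ with probability at most $\delta$. Together with (W2), $\Em\xi^{-1}=1$ and the
first bound in Eq.~\eqref{eq:row} for large $k$, this shows that $\xi$ is tight in
$(0,\infty)$. By (W2) again, $\Theta$ is tight for every window.

Fix a subsequence along which $(\xi,\xi')$ converges in law. For each window we pass to a
further subsequence along which $\xi,\xi',\Theta,\phi$ and the local data converge jointly.
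We keep the same names for the limits and denote their expectation by $\mathbf E$.
Property (W1) passes to the limit because $f_\sigma(\omega)$ is continuous. Properties (W2)
and (W3) become exact.

Let $H(x)=\min(x^2,M)$. By (W1) and (W3), $f_\rho(\omega)/\|f_\rho\|_2^2$ has mean one and
is independent of $\xi$. Insert it, use $\xi=\Theta f_\phi/f_\rho$, and integrate over
$\omega$ with density $f_\phi$. This gives
\begin{equation}\label{eq:tilt}
\mathbf E\frac{H(\xi)}{\xi}
=\mathbf E\left[\frac1\Theta\int\frac{f_\rho^2}{\|f_\rho\|_2^2}\,
H\!\left(\frac{\Theta f_\phi}{f_\rho}\right)d\omega\right]
\le\mathbf E\min\left(\Theta\,\frac{\|f_\phi\|_2^2}{\|f_\rho\|_2^2},\ \frac M\Theta\right).
\end{equation}
Now let $k\to\infty$. By Eq.~\eqref{eq:row}, $\Theta^{-1}\to1$ in $L^1$ and
$\|\Pi f_\phi\|_2\le\|f_\rho\|_2+o(1)$ in probability. Since $\|f_\rho\|_2\ge1$,
Lemma~\ref{lem:half} bounds the ratio of squared norms by $2+o(1)$ in probability. The
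left side of Eq.~\eqref{eq:tilt} does not depend on $k$, so it is at most $2$. Letting
$M\to\infty$ gives
\begin{equation}\label{eq:two}
\mathbf E\,\xi\le2 .
\end{equation}

\subsection{Equality and self-averaging}

Let $z_1,\dots,z_m$ be independent uniform unit vectors in $\mathbb C^b$. An
\emph{$m$-site overlap law} is the law of
$|\langle z_1\otimes\dots\otimes z_m|\chi\rangle|^2$, where $\chi$ is a random vector
independent of the $z_i$ and not necessarily normalised. Appendix~\ref{app:stein} proves
the following statement.

\begin{lemma}\label{lem:stein}
Fix $b\ge2$. Suppose that a law with mean one and finite second moment $\kappa$ is an
$m$-site overlap law for every $m$. Then $\kappa\ge2$, and equality holds only for the PT
law.
\end{lemma}

Let $F\ge0$ be bounded and continuous, with $\mathbf EF(\xi')=1$, and define
\[
\nu_F(\,\cdot\,)=\mathbf E\bigl[F(\xi')\,\xi^{-1}\,\ind(\xi\in\cdot\,)\bigr].
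\]
At finite $L$, the mean of $\xi^{-1}$ given the circuit and $a'$ is one. By Fatou's lemma,
$\nu_F$ has mass at most one. We complete it to a probability law by an atom at zero. Its
mean is one and its second moment is $\mathbf E[F(\xi')\xi]$, which is finite by
Eq.~\eqref{eq:two}. We show that it is an $m$-site overlap law with $b=q^2-1$.

Take as window the supports of $m$ gates of the last layer, at mutual distance more than
$2r+2t$. The cap consists of these gates. Call them $G_i$, with the single-site rotations
included. Put $\eta_i=G_i^\dagger|a_i\rangle$ and $\eta_i'=G_i^\dagger|a_i'\rangle$, where
$a_i$ and $a_i'$ are the outcomes on the $i$th pair, and let $\eta=\bigotimes_i\eta_i$. By
the light cone, $\rho^{\rm loc}=\bigotimes_i\rho_i$, and the triples
$(\rho_i,\eta_i,\eta_i')$ are independent.

Apply Eq.~\eqref{eq:uniform} to the two sites of a pair. If the unmeasured set is the
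complement of the $r$-neighbourhood of the pair, we get
$\Em\|\rho_i-q^{-2}\|\le Ce^{-ct}$. If it is the complement of the pair, we get
$\mu(a_i=a_i')\le q^{-2}+2e^{-ct}$. The closed event
\[
\Omega=\bigl\{\rho_i\ge\tfrac12q^{-2}\ \text{ and }\ \eta_i\perp\eta_i'\ \text{ for all }i\bigr\}
\]
therefore has probability at least $2^{-m}$, also in the limit.

The variable $\xi'$ depends on $G_i$ only through $\eta_i'$. Condition on
$(\Theta,\phi,\rho,\xi')$, on the $\eta_i'$, and on $\eta_i\perp\eta_i'$ for all $i$. Then
$\eta$ has density proportional to $|\langle\eta|\phi\rangle|^2$ on the product of the unit
spheres of the spaces $\eta_i'^{\perp}\cong\mathbb C^b$. Like (W1), this passes to the
limit.

On $\Omega$, let $\tilde\rho_i$ be the compression of $\rho_i$ to $\eta_i'^{\perp}$, and
let $\tilde\phi$ be the projection of $\phi$ onto the tensor product of these spaces. Put
\[
z_i=\frac{\tilde\rho_i^{1/2}\eta_i}{\|\tilde\rho_i^{1/2}\eta_i\|},
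\qquad
\chi=\sqrt\Theta\,\Bigl(\bigotimes_i\tilde\rho_i^{-1/2}\Bigr)\tilde\phi .
\]
By (W2), $\xi=|\langle z_1\otimes\dots\otimes z_m|\chi\rangle|^2$. Let $\pi(\eta)$ be the
density under which the $z_i$ are independent and uniform. The weight
$T=\ind_\Omega\,\pi(\eta)/\langle\eta|\rho|\eta\rangle$ is a bounded function of the local
data with positive mean. By (W3), inserting $T/\mathbf ET$ into the definition of $\nu_F$
changes nothing. With this weight, the conditional density of $\eta$ is proportional to
\[
|\langle\eta|\phi\rangle|^2\;\frac{\pi(\eta)}{\langle\eta|\rho|\eta\rangle}\;\frac1\xi
=\frac{\pi(\eta)}{\Theta}.
\]
The $z_i$ are thus independent and uniform given $\chi$. The atom at zero corresponds to
$\chi=0$. Hence $\nu_F$ is an $m$-site overlap law for every $m$.

Lemma~\ref{lem:stein} now gives $\mathbf E[F(\xi')\xi]\ge2\,\mathbf EF(\xi')$ for every
bounded continuous $F\ge0$. Apply this to $F$ and to $\sup F-F$, and compare the sum with
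Eq.~\eqref{eq:two}. Both inequalities must be equalities, so every $\nu_F$ is the PT law.
Thus $\xi$ and $\xi'$ are independent with density $we^{-w}$, whatever the subsequence.

\subsection{Proof of Theorem~\ref{thm:PT} and of the Corollary}

For bounded continuous $H$, we have shown that $\sum_aP(a)H(\xi(a))$ has mean tending to
$\int H(w)we^{-w}dw$ and variance tending to zero. Taking $H(w)=F(w)/w$ proves
Eq.~\eqref{eq:main}, with $Q^*$ in place of $Q$, for $F$ of compact support in
$(0,\infty)$. The limit has total mass one, so this extends to all bounded continuous $F$.
By Eq.~\eqref{eq:QQ}, $Q$ and $Q^*$ are close in total variation and $Q/Q^*\to1$ in
$Q^*$-probability. Theorem~\ref{thm:PT} follows.

Part (i) of the Corollary is the case $F(w)=\max(1-w,0)$. For (ii), repeat the site-by-site
comparison that led to Eq.~\eqref{eq:QQ}, now between $P$ and $Q$. A site followed by at
least $j\le K$ complete blocks contributes at most $e^{-j}$. For (iii), each factor in
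Eq.~\eqref{eq:Q} is a ratio of two tensor networks of linear size $O(r)$ and bond dimension
$q^{O(t)}$. Contracting them site by site takes $\exp[O(tr^{d-1})]$ operations. \qed

\section{Generalisation and discussion}

In the language of Ref.~\cite{CCD}, $Q$ resums the gas of defects at positive density,
while $w_0$ records the degeneracy of the ordered phase. The two factors have different
physical properties. For $d=2$, the first can be computed efficiently, and it gives the
probability of a typical sampled string up to a factor of order one. The second is global.
It carries total variation distance $1/e$, yet it is removed to any fixed accuracy by
discarding a bounded number of qudits. Any hardness of sampling these circuits to constant
accuracy must therefore lie in those last qudits.

Theorem~\ref{thm:markov} also covers readout noise. Suppose that each outcome is
independently replaced by a uniform symbol with probability at least $N^{-\alpha}$, where
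$\alpha^{-1}=2d(4t)^d$. With probability tending to one, at least $K$ blocks along the first
axis are erased completely. One can draw the erased set first, and then sample the
remaining outcomes from local conditional probabilities. For $d=2$ and fixed $t\ge t_0$,
this takes polynomial time and has vanishing mean error.

Our value of $t_0$ is very large, and the proof does not locate the critical depth. The
compactness argument gives no rate in Theorem~\ref{thm:PT}. We have not proved the full
Scrooge description proposed in Ref.~\cite{LMSG}, which concerns post-measurement quantum
states. Floquet circuits are not covered, because the cap must be independent of the gates
beneath it.

\appendix

\section{Two-replica estimates}\label{app:replica}

Number the layers of the cap of $\Lambda$ by their depth $j=1,\dots,t$ below the output.
Put
\[
\theta=\frac1{q+1},\qquad
\lambda=\frac{2q}{q^2+1}<1,\qquad
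s=\lceil\log^3t\rceil,\qquad
m_*=\frac{t^{d-1/5}}{4(2s+1)^d}.
\]

\subsection{Two coupled chains}

We couple the standard chain of Pauli supports to the biased walk of Ref.~\cite{DHB}. For
each cap gate on $\{x,x'\}$, draw an independent set $I$. It equals $\{x\}$ or $\{x'\}$
with probability $1/(q^2+1)$ each, and $\{x,x'\}$ otherwise. For a generalised Pauli
operator $O$ on $\Lambda$, let $A_t$ be its support. Obtain $A_{j-1}$ from $A_j$ by
replacing each non-empty intersection with a gate of depth $j$ by the set $I$ of that gate.
Every point of $A_0$ is within distance $j$ of $A_j$, and conversely.

On average, a Haar gate keeps the squared coefficient of the identity and equalises those
of the other $q^4-1$ Pauli operators. The functions $\langle h_x|O_x|h_x\rangle$ are
orthogonal, with squared norm $\theta$ for $O_x\ne1$. Therefore
\begin{equation}
\|f_\sigma[\cA]\|_2^2=\sum_O|\tr O\sigma|^2\;\E\bigl[\theta^{|A_0|}\ind(A_0\in\cA)\bigr].
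\end{equation}

Let $\Lambda_1$ be the union of the non-white blocks of $\Lambda$. Let $B_0$ contain each
site of $\Lambda_1$ independently with probability $\theta$. Obtain $B_j$ from $B_{j-1}$ as
follows: both sites of a gate of depth $j$ belong to $B_j$ if $I\subset B_{j-1}$, and
neither does otherwise. Sites without a gate are unchanged. The condition $A_j\subset B_j$
is then the same for all $j$. Thus $\|f_\sigma[\cA]\|_2^2=\mathsf M(A_0\in\cA)$ for the
positive measure
\begin{equation}
\mathsf M(\,\cdot\,)=\E\sum_O|\tr O\sigma|^2\,\ind(A_t\subset B_t)\,\ind(\,\cdot\,).
\end{equation}
We will use the identity
\begin{equation}\label{eq:purity}
\sum_{\operatorname{supp}O\subset B}|\tr O\sigma|^2=q^{|B|}\tr\sigma_B^2\le q^{|B|}.
\end{equation}

A bond or a gate is \emph{split} if exactly one of its sites lies in the current set $B$.
Only split gates change $B$. They add a site with probability $1/(q^2+1)$ and remove one
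otherwise. After reweighting by $q^{|B|}$, each of these moves has weight $\lambda/2$. In
particular, $q^{|B_j|}\lambda^{-\nu_j}$ is a martingale, where $\nu_j$ counts the split
gates down to depth $j$.

During $2d$ consecutive layers, a split bond carrying a cap gate either meets a split gate
or has an endpoint changed by one. So $\nu$ such bonds force at least $\nu/(2d+1)$ split
gates. We use this in the following form.

\emph{Wall bound.} Let $\mathcal B$ be a box with sides at most $Ct$, whose gates belong to
the cap down to a depth $D\in[t^{3/4}/2,\,t]$. If $B_s\cap\mathcal B$ and
$\mathcal B\setminus B_s$ both have at least $2m_*$ sites, then at least $cm_*D/t$ split
gates of depth greater than $s$ touch $\mathcal B$.

Indeed, if fewer than $m_*$ split gates touch $\mathcal B$, both sets keep $m_*$ sites. The
edge-isoperimetric inequality for a box then gives $cm_*/t$ split bonds at each depth up to
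$D$.

\subsection{The total weight at depth $s$}

Put $\beta_j(B)=q^{|B|}\Pr(B_j=B)$ and $Z_j=\sum_B\beta_j(B)$. We show that
\begin{equation}\label{eq:Z}
Z_s\le\exp\bigl(C\,\#\Lambda+t^{d-3/4}n_{\rm e}\bigr).
\end{equation}
The proof contracts $\log Z_j$ geometrically. A contraction of this kind also underlies
Ref.~\cite{Cho}.

First, $\beta_j\le1$. We have $\Pr(B\subset B_j)\le v(B):=\E[\theta^{|A_0|}\,|\,A_j=B]$,
and $v$ decreases when $B$ grows. Moreover, $v(B)$ is the mean squared expectation value of
any Pauli operator with support $B$, in the state obtained by evolving $h_\Lambda$
backwards through $j$ layers. Summing over the $q^{2|B|}$ operators supported in $B$,
Eq.~\eqref{eq:purity} gives $q^{2|B|}v(B)\le q^{|B|}$, as required.

Call the sites of $\Lambda$ within distance $s$ of its complement the \emph{rim}. For
$j\le s$, the set $B_j$ stays within distance $s$ of $\Lambda_1$. It can therefore reach
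only $Cst^{d-1}n_{\rm e}$ rim sites. Let $|\partial B|$ count the split bonds with neither
end in the rim. Their gates belong to the cap down to depth $s$. H\"older's inequality and
$\beta_j\le1$ give, for $j+2d\le s$ and $p>1$,
\[
Z_{j+2d}\le\sum_B\beta_j(B)\,\lambda^{|\partial B|/(2d+1)}\le Z_j^{1-1/p}\,\Xi^{1/p},
\qquad
\Xi=\sum_B\lambda^{p|\partial B|/(2d+1)}\ge1,
\]
where $B$ runs over the subsets of the reachable sites.

The non-rim sites of a block are connected, since moving a coordinate towards the centre
never enters the rim. Keeping a spanning tree in each block gives
\[
\Xi\le2^{Cst^{d-1}n_{\rm e}}
\Bigl[2\bigl(1+\lambda^{p/(2d+1)}\bigr)^{(4t)^d}\Bigr]^{\#\Lambda}.
\]
For a suitable $p=C\log t$, the bracket is at most $4$. Also
$\log Z_0\le Ct^d\,\#\Lambda$, the sequence $Z_j$ is non-increasing, and
$(1-1/p)^{\lfloor s/2d\rfloor}\le t^{-d}$. Iteration proves Eq.~\eqref{eq:Z}.

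If an event $\mathcal T$ concerns only depths $j\ge s$, conditioning on $B_s$ gives
\begin{equation}\label{eq:R}
\mathsf M(\mathcal T)\le Z_s\max_B\mathcal R(B),
\qquad
\mathcal R(B)=q^{-|B|}\,\E\Bigl[\sum_O|\tr O\sigma|^2\,\ind(A_s\subset B)\,\ind_{\mathcal T}
\Bigm|B_s=B\Bigr].
\end{equation}
By Eq.~\eqref{eq:purity} and the martingale, $\mathcal R(B)\le\lambda^\nu$ whenever every
contributing history has at least $\nu$ split gates of depth greater than $s$.

\subsection{Proof of Lemma~\ref{lem:weight}}

Let $\mathcal T$ be the event that $A_s$ is within Hausdorff distance $s$ of some set in
$\cA$. It contains the event $A_0\in\cA$. Fix $B_s=B$. Call a non-black block
\emph{flooded} if at least half of its sites lie in $B$, and let $\varphi$ be the number of
flooded blocks. We bound $\mathcal R(B)$ in two ways.

On $\mathcal T$, a non-black block contains at most
$(2s+1)^dt^{d-1/5}+Cst^{d-1}\le t^{d-1/6}$ sites of $A_s$. So there are at most
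$\exp(C\varphi\,t^{d-1/6}\log t)$ possibilities for $A_s$ on the flooded blocks. Each of
them confines $A_s$ to a set $B'$ with $|B'|\le|B|-ct^d\varphi$. The total weight of
$A_s\subset B'$ is at most $q^{|B'|}$, by Eq.~\eqref{eq:purity} and the martingale started
from $B'$. Hence
\[
\mathcal R(B)\le e^{-ct^d\varphi}.
\]

Next, let $u$ be a block counted by $n_{\rm g}$ or $n_{\rm i}$, and let $u^*$ be the box
formed by $u$ and its neighbours. All gates in $u^*$ belong to the cap.

Suppose that $u$ is grey and not flooded. Then $B_j\supset A_j$ meets $u^*$ at every depth.
Either half of the sites of $u$ are changed by split gates, or $u^*$ contains a split bond
at every depth. In both cases at least $ct$ split gates touch $u^*$.

Suppose that $u$ is black and has a non-black neighbour that is not flooded. Then $B$
contains at least $4m_*$ sites of $u^*$, because it contains $A_s$. It also misses half of
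that neighbour. By the wall bound, at least $cm_*$ split gates touch $u^*$.

Each gate touches a bounded number of boxes $u^*$, so
\[
\mathcal R(B)\le\exp\bigl[-ct(n_{\rm g}-\varphi)-cm_*(n_{\rm i}-3^d\varphi)\bigr].
\]
We have $t\le t^{d-1/2}\ll m_*\ll t^d$. The geometric mean of the two bounds is therefore
at most $\exp(-ct\,n_{\rm g}-2t^{d-1/2}n_{\rm i})$. Equations~\eqref{eq:Z} and \eqref{eq:R}
complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:half}}

Take $\Lambda_1=\Lambda=X$ and $\sigma=\phi$. Then $\mathsf M$ has total mass
$\|f_\phi\|_2^2$, and Eq.~\eqref{eq:Z} holds with $n_{\rm e}=k$. Since $1-\theta=q\theta$,
a history $(B_j)$ has weight
\[
(q\theta)^{|X|}\,(\lambda/2)^{\nu_t}\,\tr\phi_{B_t}^2 .
\]
As $\phi$ is pure, this weight is unchanged when every $B_j$ is replaced by its complement
in $X$.

Let $u^\circ$ consist of the sites of a block $u$ at distance more than $t^{3/4}$ from its
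faces. Call $u$ \emph{dry} if $B_s$ contains at most half of $u^\circ$. A history or its
complement has at least $k/2$ dry blocks. If it does, then either $k/4$ blocks are not
black for $A_0$, or $k/4$ blocks are both dry and black. Hence
\[
\|f_\phi\|_2^2\le2\|\Pi f_\phi\|_2^2
+2\,\mathsf M(\text{at least $k/4$ blocks are dry and black}).
\]
Only $Ct^{d-1/4}$ sites of a block are within distance $t^{3/4}+s$ of its faces. A black
block therefore has $|B_s\cap u^\circ|\ge2m_*$. If it is also dry, the wall bound gives
$cm_*t^{-1/4}\ge t^{d-1/2}$ split gates touching $u^\circ$. By Eqs.~\eqref{eq:Z} and
\eqref{eq:R}, the last term is at most
$2\exp(Ck+t^{d-3/4}k-ct^{d-1/2}k)\le e^{-k}$. \qed

\section{Geometry of contours}\label{app:geometry}

We prove Lemma~\ref{lem:geometry}. We use one standard fact~\cite{Timar}: if a set of
blocks and its complement are both connected, then the blocks of the set that neighbour the
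complement form a connected set. It applies because the cycle space of the neighbour graph
is generated by triangles.

A contour whose bounding box has length $n$ in some direction is relevant and has at least
$\ell$ blocks. Outside $\cE$ there is no such contour. Since $d\ge2$, the complement of the
bounding box of any contour $\Gamma$ is then non-empty and connected. Call the component of
$\Gamma^c$ that contains it the \emph{exterior} of $\Gamma$, and call the rest of the
lattice the \emph{hull}. The hull lies in the bounding box, so $\Gamma$ is relevant if its
hull contains $u_0$ or an anchor. The \emph{ocean} is the set of blocks that lie in no
hull. These blocks are good.

\emph{A block outside a maximal hull and neighbouring it lies in the ocean.} Let $v$ be
such a block for the hull of $\Gamma$. It neighbours $\Gamma$, so it is good. Suppose that
it lies in the hull of $\Gamma'$. The connected set $\Gamma\cup\{v\}$ avoids $\Gamma'$, so
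it lies in that hull too. The exterior of $\Gamma'$ is then connected, avoids $\Gamma$, and
leaves the bounding box of $\Gamma$. It is thus contained in the exterior of $\Gamma$, and
it misses $v$. This contradicts maximality. In particular, the ocean is not empty.

\emph{The ocean has a single colour.} Neighbouring good blocks have the same colour.
Suppose that two ocean blocks $v$ and $v'$ lie in different components of good blocks.
Remove the component of $v$, and let $\mathcal O$ be the component of $v'$ in what remains.
Both $\mathcal O$ and its complement are connected. The blocks of $\mathcal O$ that
neighbour the complement are bad and connected, so they lie in one contour. This contour
separates $v$ from $v'$, which is impossible because both lie in its exterior.

Suppose that the ocean is black. Each anchor is non-black, so it lies in a maximal hull,
whose contour is relevant. Move from the anchor along the second axis, in a direction that
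leaves the bounding box. The last block before the first exit from the hull belongs to the
contour and neighbours the ocean. It is black and bad, hence an interface block. The
anchors have distinct first indices, so we obtain $k$ distinct interface blocks. This
contradicts $(S_1,S_2)\notin\cE$.

The ocean is therefore white. If $u_0$ is not white, it lies in a maximal hull surrounded
by white blocks. The contour of that hull is relevant, so it has at most $\ell-1$ blocks.
Its bounding box contains the non-white component of $u_0$. \qed

\section{A fourth-moment theorem for overlaps}\label{app:stein}

We prove Lemma~\ref{lem:stein}. Let
$w=|\langle z_1\otimes\dots\otimes z_m|\chi\rangle|^2$, let $\E_i$ average over $z_i$, and
put
\[
\cL_i=\frac{b\,\E_i-1}{b-1},\qquad \cL=\frac1m\sum_{i=1}^m\cL_i .
\]
These are commuting self-adjoint contractions, and $\E\,\cL w=1$.

Given all variables except $z_i$, we have $w=\tau y$, where $\tau=b\,\E_iw$ and $y$ has
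density $(b-1)(1-y)^{b-2}$ on $[0,1]$. Also $\cL_iw=\tau(1-y)/(b-1)$. Integrating by parts
in $y$ and averaging over $i$ gives
\begin{equation}\label{eq:stein}
\E\,G(w)=\E\bigl[G'(w)\,\cL w\bigr]
\end{equation}
for smooth $G$ with $G(0)=0$ and bounded derivative.

Let $\mathsf F_i$ swap two copies of site $i$. The average of
$(|z_i\rangle\langle z_i|)^{\otimes2}$ is $(1+\mathsf F_i)/[b(b+1)]$. For any set $I$ of
sites it follows that
\[
\E\Bigl[w\prod_{i\in I}\cL_i\,w\Bigr]
=\frac{1}{[b(b+1)]^m}\;
\E\,\langle\chi^{\otimes2}|\prod_{i\in I}\frac{b-\mathsf F_i}{b-1}
\prod_{i\notin I}(1+\mathsf F_i)|\chi^{\otimes2}\rangle .
\]
Replacing each $\cL_i$ by $1-\cL_i$ replaces $b-\mathsf F_i$ by $b\mathsf F_i-1$. This
multiplies the whole operator by $\prod_{i=1}^m\mathsf F_i$, which fixes
$\chi^{\otimes2}$. So the expression does not change.

In the expansion of $\cL^j$ or $(1-\cL)^j$, terms with a repeated index contribute
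$O(1/m)$ for fixed $j$. Hence $\E[w\,\cL^jw]-\E[w\,(1-\cL)^jw]\to0$ as $m\to\infty$.

Let $\varsigma_m$ be the spectral measure of $\cL$ in the vector $w$. It has mass $\kappa$
and is supported in $[-1,1]$. Along a subsequence it converges to a measure $\varsigma$. By
the moment identities, $\varsigma$ is invariant under $x\mapsto1-x$. It is therefore
supported in $[0,1]$, and
\[
1\le\lim\E(\cL w)^2=\int x^2\,d\varsigma\le\int x\,d\varsigma=\frac\kappa2 .
\]
This proves $\kappa\ge2$. If $\kappa=2$, then $\cL w\to1$ in $L^2$. The law of $w$ does not
depend on $m$, so Eq.~\eqref{eq:stein} becomes $\E G(w)=\E G'(w)$. Choosing
$G(w)=1-e^{-\zeta w}$ gives $\E e^{-\zeta w}=1/(1+\zeta)$ for $\zeta\ge0$. This is the
Laplace transform of the PT law. \qed

\end{document}
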